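# OPTIMAL FEATURE SELECTION RATIOS FOR MULTICLASS PROXIMAL SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A proximal support vector machine minimizes a quadratic loss whose weights may depend on the class label. We study, at the population level, the largest factor by which the Bayes risk of the features preferred by such a loss can exceed that of the best available features. With $k$ classes, this factor is at most $k$ for the multiclass machine of Tang and Zhang. For some cost matrices no quadratic loss does better, and for almost all zero-one cost matrices the best factor has order $k/\log k$. Our main result concerns costs that are the $s$-th power of a metric, for fixed $s>0$. With $m\ge(\log k)^3$ fitted functions, the best factor that can be guaranteed for all such costs has exact order $(\log k/\log\log\min\{m,k\})^s$. Unweighted least squares cannot guarantee less than order $(\log k)^s$, which Bourgain's embedding attains when $s\le2$. The optimal order is reached by $m$ separate regressions, each of which leaves out some of the classes.

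*Key words and phrases.* Bayes risk, Feature selection, Metric embedding, Unequal misclassification costs.

## 1. INTRODUCTION

Suppose that objects belong to one of $k$ classes, and that assigning an object of class $y$ to class $j$ costs $C_{yj}$. Proximal, or least squares, support vector machines (Suykens and Vandewalle (1999), Fung and Mangasarian (2005)) use a quadratic loss, so that training reduces to linear equations. Tang and Zhang (2004) introduced a multiclass proximal support vector machine (MPSVM) in which the costs enter as label-dependent weights. They proved that, for a fixed measurement vector, its population minimizer gives the Bayes rule.

Often the measurement vector is not fixed. One chooses a subset of genes, a quantizer or a feature map, and it is convenient to minimize a single loss over both the features and the classifier. Nguyen et al. (2009), for two classes, and Duchi et al. (2018), in general, characterized the losses for which this remains consistent. Suitable hinge-type losses qualify. Their characterization does not measure how much the other losses give up. We measure it by the *selection ratio*, the worst-case ratio between the Bayes risks of the preferred and the rejected features, and we ask how small it can be for a quadratic loss.

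For unweighted least squares, answers follow from classical results. With equal costs, the inequality of Cover and Hart (1967) gives ratio 2. It extends to costs that are squared Euclidean distances (Gneiting (2012)). For metric costs, the embedding theorem of Bourgain (1985) gives $O(\log k)$, and the expander argument of Linial et al. (1995) shows that this is the right order. Related comparisons of entropies with cost-sensitive risk, for two classes, appear in Zhao et al. (2013). The embedding lower bound uses one norm for all classes. It does not apply to the MPSVM, in which every class measures error in its own norm.

This paper determines what such weights can achieve. For arbitrary costs, the MPSVM is exactly minimax, with ratio $k$. For metric costs its ratio is still of order $k$, whereas the optimal worst-case order with $m$ functions, $(\log k)^3\le m\le k$, is
$$\frac{\log k}{\log\log m}.$$
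More than $k$ functions do not improve the order. Weights therefore beat the embedding bound, by a doubly logarithmic factor and no more. For costs that are the $s$-th power of a metric with $s>2$, the gain is much larger: the worst-case ratio falls from a power of $k$ to a power of $\log k$.

Section 2 defines the selection ratio, and Section 3 evaluates it for existing machines. Section 4 gives the optimal ratios and the construction. Section 5 works out two examples. Proofs of the numbered results are collected in the appendix.

## 2. BAYES RISKS AND SELECTION RATIOS

Throughout, $C$ is a nonnegative $k\times k$ matrix with zero diagonal and no zero column. Logarithms are natural, and $J$ is the matrix of ones. For a probability vector $p$ on $\{1,\dots,k\}$, put
$$\tau_j(p)=\sum_y p_yC_{yj},\qquad H_C(p)=\min_j\tau_j(p).$$

A *proximal loss with $m$ functions* is a family
$$L_y(u)=(u-z_y)^\top W_y(u-z_y),\qquad u\in\mathbb R^m,\quad y=1,\dots,k, \tag{1}$$
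with codes $z_y\in\mathbb R^m$ and positive semidefinite weights $W_y$. It is *unweighted* if all $W_y$ are equal. Put
$$H_L(p)=\min_u\sum_y p_yL_y(u).$$
A quadratic polynomial that is bounded below on an affine subspace has the form (1) in coordinates of that subspace, up to an additive constant. Such constants affect none of the comparisons below. Hence (1) covers all quadratic losses bounded below, with or without linear equality constraints.

Let $X$ be a feature, possibly a vector, and let $p(X)$ be the conditional distribution of the label $Y$ given $X$. The Bayes risk of $X$ and its least proximal risk are
$$R_C(X)=E\,H_C(p(X)),\qquad R_L(X)=\inf_f E\,L_Y(f(X))=E\,H_L(p(X)).$$
The *selection ratio* $\rho(L,C)$ is the least $\rho\ge1$ such that
$$R_L(X_1)\le R_L(X_2)\quad\Longrightarrow\quad R_C(X_1)\le\rho\,R_C(X_2) \tag{2}$$
for every distribution of $(X_1,X_2,Y)$. It is infinite if no such $\rho$ exists. Let $\rho_m(C)$ be its infimum over proximal losses with at most $m$ functions, and let $\rho_\infty(C)=\inf_m\rho_m(C)$.

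The following tools are elementary. Part (a) is a quantitative form of the criterion of Duchi et al. (2018). Part (b) is a standard separation argument; compare Gopalan et al. (2026, Theorem 1.16). The rule in (c) is the loss-based decoding of Allwein et al. (2000).

**Proposition 1.** *Let $L$ be a proximal loss.*

*(a) For finite $\rho\ge1$, we have $\rho(L,C)\le\rho$ if and only if, after multiplying $L$ by a positive constant,*
$$H_L(p)\le H_C(p)\le\rho H_L(p)\quad\text{for all }p. \tag{3}$$

*(b) If $H_L\le H_C$, the codes can be chosen, without changing $L$, so that*
$$L_y(z_j)\le C_{yj}\quad\text{for all }y,j. \tag{4}$$

*(c) Suppose that (4) holds and that*
$$L_y(u)+L_j(u)\ge 2C_{yj}/D\quad\text{for all }u,y,j. \tag{5}$$
*Then the rule $\psi(u)=\arg\min_jL_j(u)$ satisfies $C_{y\psi(u)}\le D\,L_y(u)$ for all $u$ and $y$, and $\rho(L,C)\le D$.*

We write $C=\delta^s$ when $C_{yj}=\delta(y,j)^s$ for a metric $\delta$ on the labels, and $B(y,r)$ for the closed ball of radius $r$ about $y$. Let $p^{yj}$ put mass $1/2$ on each of $y$ and $j$. Every label is at distance at least $\delta(y,j)/2$ from one of the two, so
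$$H_C(p^{yj})\ge\tfrac12\,(\delta(y,j)/2)^s. \tag{6}$$

## 3. UNWEIGHTED LEAST SQUARES AND THE MPSVM

The MPSVM uses the coding of Lee et al. (2004). Its functions $f_1,\dots,f_k$ sum to zero, and its loss is $\sum_jC_{yj}\{f_j+1/(k-1)\}^2$. After the substitution $u_j=\{(k-1)f_j+1\}/k$, this is a constant multiple of
$$L_y(u)=\sum_jC_{yj}u_j^2,\qquad \sum_ju_j=1. \tag{7}$$
This is a proximal loss with $k-1$ functions. When all $\tau_j(p)$ are positive, the minimizer has $u_j\propto1/\tau_j(p)$, as Tang and Zhang (2004) showed. Hence
$$H_L(p)=\Big(\sum_j1/\tau_j(p)\Big)^{-1}. \tag{8}$$

The next proposition records the benchmarks. Parts (b) and (c) translate known facts about Euclidean embeddings. Here and below, implied constants depend at most on $s$.

**Proposition 2.** *Fix $s>0$.*

*(a) The MPSVM has ratio at most $k$ for every $C$, and at least $2^{-s-1}k$ for every $C=\delta^s$.*

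*(b) If $s\le2$, every $C=\delta^s$ has an unweighted loss with ratio $O((\log k)^s)$.*

*(c) For all large $k$, there is a cost $C=\delta^s$ for which every unweighted loss has ratio $\Omega((\log k)^s)$. If $s>2$ and $C_{yj}=|y-j|^s$, every unweighted loss has ratio at least $\{(k-1)/2\}^{s-2}$.*

## 4. OPTIMAL PROXIMAL MACHINES

The lower bounds in this section allow arbitrary codes and weight matrices, chosen with knowledge of $C$. They do not assume that the loss implements the Bayes rule.

**4.1. General costs.** Without assumptions on the costs, the guarantee of the MPSVM cannot be improved.

**Theorem 3.** *(a) Let $C_{yj}=1$ if $y\equiv j+1\pmod k$, and $C_{yj}=0$ otherwise. Then $\rho_\infty(C)=k$. Consequently $\max_C\rho_\infty(C)=k$ for every $k\ge2$.*

*(b) Let the off-diagonal entries of $C$ be independent and uniform on $\{0,1\}$. There are absolute constants $c_1,c_2>0$ such that, with probability tending to one as $k\to\infty$,*
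$$c_1\frac{k}{\log k}\le\rho_\infty(C)\le\rho_{k-1}(C)\le c_2\frac{k}{\log k}.$$

**4.2. Metric costs.** The next two theorems are the main results.

**Theorem 4.** *For each $s>0$ there are constants $K_s$ and $k_s$ with the following property. Let $k\ge k_s$, $(\log k)^3\le m\le k$ and $C=\delta^s$. With probability at least $1-1/k$, Algorithm 1 below produces a proximal loss with $m$ functions that satisfies (4) and (5) with*
$$D=K_s\Big(\frac{\log k}{\log\log m}\Big)^s.$$
*In particular, its selection ratio is at most $D$. Up to one common factor, its weight matrices are diagonal with entries $0$ and $1$.*

**Theorem 5.** *For all large $k$ there is a metric $\delta$ on $k$ labels such that, for every $s>0$ and $m\ge3$,*
$$\rho_m(\delta^s)\ge c_s\Big(\frac{\log k}{\log\log\min\{m,k\}}\Big)^s,$$
*where $c_s>0$ depends only on $s$.*

Since $\rho_m$ is nonincreasing in $m$, the two theorems give, for fixed $s$ and uniformly in $m\ge(\log k)^3$,
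$$\sup_\delta\rho_m(\delta^s)=\Theta\left(\Big(\frac{\log k}{\log\log\min\{m,k\}}\Big)^s\right)\qquad\text{as }k\to\infty. \tag{9}$$

**Remark 6.** The Bayes rule can be retained at the price of $k-1$ more functions. Add the loss (7), in its own variables, to the loss of Theorem 4. The sum satisfies $H_C/D\le H_L\le2H_C$, so its ratio is at most $2D$. The MPSVM block of its minimizer gives the Bayes rule for whichever features are selected.

**Remark 7.** Theorem 4 also applies to restricted function classes. Suppose that $\hat f$ minimizes $E\,L_Y(f(X))$ over a class $\mathcal F$ to within $\varepsilon$. By (4) and Proposition 1(c),
$$E\,C_{Y\psi(\hat f(X))}\le D\,\{E\,C_{Y\phi(X)}+\varepsilon\}$$
for every classifier $\phi$ whose coded version $x\mapsto z_{\phi(x)}$ belongs to $\mathcal F$.

**Remark 8.** The bounds are worst-case population statements, and the constants are not optimized. They concern selection by the proximal loss, and do not limit selection by held-out misclassification cost. We do not determine the order in (9) for $m<(\log k)^3$.

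**4.3. Computation algorithm.** Each function is built from random sets of labels, one for each distance scale. A class takes part in fitting that function only if, at every scale, it lies well inside the set or far outside it. The sets are small, so a class is rarely inside. This permits the inner margin $t_i$ to be much smaller than the outer margin $T_i$.

The random sets adapt the exponential shifts of Miller et al. (2013). Charging scales to the growth of balls comes from Fakcharoenphol et al. (2003), who obtained the order $\log k/\log\log k$ for the 0-extension problem, and from Krauthgamer et al. (2005). Codes that omit classes go back to Allwein et al. (2000).

Let $\Lambda=\frac18\log m$, and let $\alpha>0$ solve $\alpha e^{\alpha/s}=\Lambda$. Define
$$b=\frac1{32\log k},\qquad\theta=be^{-\Lambda},\qquad a=\theta e^{-\alpha},\qquad\kappa=\frac{16}{(1-2^{-s/2})^2}.$$
A pair $y\ne j$ has *scale* $i$ if $2^i\le\delta(y,j)<2^{i+1}$. Let $I$ be the set of integers that occur as scales. For $i\in I$, put
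$$\beta_i=\frac{6\log k}{2^i},\qquad t_i=\frac{\alpha}{2\beta_i},\qquad T_i=\frac{\Lambda}{2\beta_i},\qquad \mu_{iy}(l)=\frac{e^{-\beta_i\delta(y,l)}}{\sum_{j}e^{-\beta_i\delta(y,j)}},$$
$$U_i=\{y:\ |B(y,3\cdot2^i)|\ge2\,|B(y,2^i/4)|\}.$$

**ALGORITHM 1.**

1. Draw independent standard exponential variables $E_{il}$, for $i\in I$ and $1\le l\le k$. Set
$$G_i(y)=\min_l\frac{E_{il}}{\mu_{iy}(l)},\qquad \xi_i(y)=\mathbf 1\{y\in U_i,\ G_i(y)\le\theta\},\qquad z(y)=\sum_{i\in I}T_i^{s/2}\xi_i(y).$$

2. Call $y$ *inside* at scale $i$ if $B(y,t_i)\subset U_i$ and $G_i(y)\le a$. Call it *outside* at scale $i$ if $B(y,T_i)\cap U_i=\emptyset$ or $G_i(y)>b$. Set $w(y)=1$ if at each scale $y$ is either inside or outside, and $w(y)=0$ otherwise.

3. Make $m$ independent copies $(z^{(h)},w^{(h)})$ of steps 1 and 2. The codes are $z_y=(z^{(1)}(y),\dots,z^{(m)}(y))$, and the loss is
$$L_y(u)=\frac1{\kappa\theta m}\sum_{h=1}^m w^{(h)}(y)\{u_h-z^{(h)}(y)\}^2. \tag{10}$$

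4. For each $h$, fit $f_h$ by kernel ridge regression of $z^{(h)}(Y)$ on the features, using only the observations with $w^{(h)}(Y)=1$. Assign a new $x$ to the class $\arg\min_jL_j(f(x))$.

Steps 1 to 3 depend only on the costs. With $n$ observations, step 4 solves $m$ separate linear systems of order at most $n$.

## 5. EXAMPLES

**5.1. Equal costs.** Let all off-diagonal costs equal 1, and let $Y$ be uniform. The feature $X_1$ reveals $Y$ with probability $1/2$ and is blank otherwise. The feature $X_2$ equals $Y$ with probability $1-1/k$ and is otherwise a uniformly chosen wrong label. Their Bayes errors are $(k-1)/(2k)$ and $1/k$. For the MPSVM, (8) gives
$$R_L(X_1)=\frac{k-1}{2k^2}<\frac1{2k}\le R_L(X_2).$$
The last inequality holds because, given $X_2$, one $\tau_j$ equals $1/k$ and the others are at least $1-1/k$. With 100 classes, the MPSVM loss thus prefers a feature with error $49.5\%$ to one with error $1\%$.

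The one-versus-rest squared loss has $H_L(p)$ proportional to $1-\|p\|^2$, which lies between $H_C$ and $2H_C$. No proximal loss has a smaller ratio. Indeed, under (3) and (4), the point $u=(z_1+z_2)/2$ shows that $H_L(p^{12})\le1/4$, while $H_C(p^{12})=1/2$. Thus $\rho_\infty(C)=2$ for equal costs.

**5.2. Ordinal costs.** Let $C_{yj}=|y-j|^s$ with $s>2$. By Proposition 2, the MPSVM has ratio of order $k$, and every unweighted loss has ratio $\Omega(k^{s-2})$. Omitting classes gives a ratio independent of $k$.

For each power of two $R\in[1/4,k]$ and each multiple $c$ of $R$ in $[1,k]$, use one function with code $R^{s/2}\mathbf 1\{y>c\}$ and weight $\mathbf 1\{|y-c|\ge R\}$. There are $O(k)$ functions. Let $d=|y-j|>0$. Only scales $R\le d$ contribute to $L_y(z_j)$, each through at most $d/R$ thresholds. Hence $L_y(z_j)\le d^s/(1-2^{1-s})$.

At the scale with $3R\le d<6R$, some threshold lies between $y$ and $j$, at distance at least $R$ from both. Hence $L_y(u)+L_j(u)\ge\frac12(d/6)^s$ for all $u$. After rescaling, Proposition 1(c) bounds the ratio by $4\cdot6^s/(1-2^{1-s})$.

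## APPENDIX

**Proof of Proposition 1:** (a) Taking expectations in (3) gives (2).

Conversely, assume (2), and fix $p$, $q$ and $\gamma\in[0,1]$. With probability $\gamma$, draw $Y$ from $p$ and set $(X_1,X_2)=(0,Y)$. Otherwise draw $Y$ from $q$ and set $(X_1,X_2)=(Y,0)$. Both $H_L$ and $H_C$ vanish at point masses, so (2) reads
$$\gamma H_L(p)\le(1-\gamma)H_L(q)\quad\Longrightarrow\quad\gamma H_C(p)\le\rho(1-\gamma)H_C(q).$$
Taking $\gamma=1$ shows that $H_L(p)=0$ implies $H_C(p)=0$. If $H_L(p)$ and $H_L(q)$ are positive, choose $\gamma$ to give equality on the left. Then
$$H_C(p)/H_L(p)\le\rho\,H_C(q)/H_L(q).$$
Since $H_C$ is positive at the uniform distribution, $c=\inf\{H_C(q)/H_L(q):H_L(q)>0\}$ is positive and finite. The loss $cL$ satisfies (3).

(b) Let $S$ be the set of vectors $v\in\mathbb R^k$ for which some $u$ has $L_y(u)\le v_y$ for all $y$. This set is convex and is preserved by increasing coordinates. It is closed, because $u$ may be restricted to the range of $\sum_yW_y$, on which $\sum_yL_y$ has compact sublevel sets.

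If the $j$-th column of $C$ were not in $S$, strict separation would give a probability vector $p$ with $\tau_j(p)<\inf_{v\in S}p^\top v=H_L(p)$. This contradicts $H_L\le H_C$. So some $u^j$ satisfies $L_y(u^j)\le C_{yj}$ for all $y$. In particular $L_j(u^j)=0$, so $W_j(u^j-z_j)=0$. Replacing $z_j$ by $u^j$ therefore leaves $L_j$ unchanged.

(c) By (5), $2L_y(u)\ge L_y(u)+L_{\psi(u)}(u)\ge2C_{y\psi(u)}/D$. Averaging over $y$ gives $H_C\le DH_L$, and (4) gives $H_L\le H_C$. ∎

In each lower bound below we may assume that $\rho=\rho(L,C)$ is finite, and hence that (3) and (4) hold.

**The expander metric.** Friedman (2008) proved that the 4-regular multigraph formed from two random permutations of $k$ points has, for every $\varepsilon>0$ and with probability tending to one, all nontrivial adjacency eigenvalues of modulus at most $2\sqrt3+\varepsilon$. Take such a graph with bound $3.6$, and let $P$ be the tenth power of its transition matrix. Then $P$ is symmetric and stochastic, has at most $\Delta=4^{10}$ nonzero entries in each row, and satisfies $\|P-J/k\|\le1/e$.

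Let $\delta$ be the path metric of the connected graph that joins $y$ and $j$ when $P_{yj}>0$. Put $r=\log k/(2\log\Delta)$. A ball of radius $r$ has at most $\Delta\sqrt k$ points. So for large $k$ and independent uniform labels $y,j$,
$$\Pr\{\delta(y,j)\le r\}\le1/2. \tag{11}$$
Let $g$ map the labels into a Euclidean space, and let $\bar g$ be its mean. Applying the spectral bound to each coordinate gives, for uniform $y$ and integers $t\ge1$,
$$E\|(P^tg)(y)-\bar g\|^2\le e^{-2t}E\|g(y)\|^2. \tag{12}$$
The same holds for the seminorm of any positive semidefinite matrix.

**Proof of Proposition 2:** (a) For the loss (7), $\sum_yp_yL_y(u)=\sum_j\tau_ju_j^2\ge H_C(p)/k$. Unit vectors $u$ give $H_L\le H_C$. This proves the upper bound.

For $C=\delta^s$, (8) gives $H_C/H_L=\sum_jH_C/\tau_j$ away from point masses. This tends to 1 as $p$ approaches a point mass. If $y$ and $j$ realize the diameter, it is at least $2^{-s-1}k$ at $p^{yj}$, by (6). Now apply Proposition 1(a).

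(b) Every $k$-point metric embeds in Euclidean space with distortion $O(\log k)$ (Bourgain (1985)). For $s\le2$, the $(s/2)$-th power of a finite Euclidean metric is Euclidean (Schoenberg (1938)). Hence there are codes with $C_{yj}/D_0\le\|z_y-z_j\|^2\le C_{yj}$ and $D_0=O((\log k)^s)$. The loss $\|u-z_y\|^2$ satisfies (4) and (5) with $D=4D_0$.

(c) Use the seminorm of the common weight matrix, so that $H_L(p^{yj})=\|z_y-z_j\|^2/4$. For the expander metric, (4) gives $\|z_y-z_j\|\le1$ whenever $P_{yj}>0$. The spectral gap gives
$$(1-1/e)\,k^{-2}\sum_{y,j}\|z_y-z_j\|^2\le k^{-1}\sum_{y,j}P_{yj}\|z_y-z_j\|^2\le1.$$
By (11), some pair has $\delta(y,j)>r$ and $\|z_y-z_j\|^2\le4$. Then (3) and (6) give $\rho\ge\frac12(r/2)^s$.

For ordinal costs, (4) and the triangle inequality give $\|z_1-z_k\|\le k-1$. Convexity gives $H_C(p^{1k})\ge\{(k-1)/2\}^s$, and the claim follows from (3). ∎

**Proof of Theorem 3:** Given a loss satisfying (3) and (4), let $M_y$ be the matrix with columns $W_y^{1/2}(z_j-z_y)$, $j=1,\dots,k$. Its $j$-th column has squared norm at most $C_{yj}$, and
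$$L_y\Big(\sum_jv_jz_j\Big)=\|M_yv\|^2\quad\text{whenever}\quad\sum_jv_j=1. \tag{13}$$

(a) Each $M_y$ has at most one nonzero column. Taking $v$ uniform in (13) gives $H_L(p)\le1/k^2$ for all $p$. For uniform $p$ we have $H_C(p)=1/k$, so $\rho\ge k$. Proposition 2(a) gives the reverse inequality.

(b) Let $N=2C-J$ and $n_0=\lfloor\frac12\log_2k\rfloor$. The following hold with probability tending to one.

(i) $\|N\|\le K\sqrt k$ for an absolute constant $K$. This is the standard norm bound for matrices with independent, centered, bounded entries (Vershynin (2018, Theorem 4.4.5)), applied to $N$ with its diagonal removed.

(ii) Each row of $C$ has at least $k/3$ zeros, and each column has at least $k/3$ ones. This follows from Hoeffding's inequality.

(iii) Any $n_0$ rows have a common zero column. The failure probability is at most $k^{n_0}(1-2^{-n_0})^k\le k^{n_0}e^{-\sqrt k}$.

Fix such a matrix $C$.

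*Lower bound.* Let $\nu_y$ be the uniform distribution on the $k_y\ge k/3$ zeros of row $y$. Then $M_y\nu_y=0$. Let $\bar\nu$ and $\Sigma$ be the mean and covariance of the vector $\nu_y$ for uniform $y$. Write $N_y$ for row $y$ of $N$, as a column vector, and $\Pi$ for the orthogonal projection onto vectors with sum zero. Since $\nu_y=(\mathbf 1-N_y)/(2k_y)$, we have $\nu_y-\mathbf 1/k=-\Pi N_y/(2k_y)$. Therefore
$$\|\Sigma\|\le\frac{9}{4k^3}\|N\|^2\le\frac{9K^2}{4k^2}.$$

Draw $n_1=\lceil18\log(2k)\rceil$ independent uniform labels $Y_1,\dots,Y_{n_1}$, with empirical distribution $\hat p$. By (ii) and Hoeffding's inequality, $\Pr\{\tau_j(\hat p)<1/6\}\le1/(2k)$ for each $j$. So $E\,H_C(\hat p)\ge1/12$.

Now use $v=\bar\nu+\sum_i(\nu_{Y_i}-\bar\nu)$ in (13). This vector is symmetric in the sample, and $M_{Y_1}v=M_{Y_1}\sum_{i\ge2}(\nu_{Y_i}-\bar\nu)$. With $\|\cdot\|_F$ denoting the Frobenius norm, it follows that
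$$E\,H_L(\hat p)\le E\|M_{Y_1}v\|^2\le n_1\|\Sigma\|\max_y\|M_y\|_F^2\le\frac{9K^2n_1}{4k}.$$
By (3), $\rho\ge k/(27K^2n_1)$.

*Upper bound.* On the hyperplane $\sum_ju_j=1$, add a rank-one term to the MPSVM loss:
$$L_y(u)=\sum_jC_{yj}u_j^2+(Cu)_y^2.$$
Unit vectors give $H_L\le2H_C$. For any $u$ in the hyperplane, let $S=\{y:(Cu)_y\le1/4\}$. If $|S|\le n_0$, then (iii) gives
$$H_C(p)\le\sum_{y\notin S}p_y\le16\sum_yp_yL_y(u).$$
Suppose instead that $|S|>n_0$. Since $(Nu)_y\le-1/2$ on $S$, (i) gives $\|u\|^2\ge n_0/(4K^2k)$. Hence
$$\sum_yp_yL_y(u)\ge\sum_j\tau_ju_j^2\ge H_C(p)\frac{n_0}{4K^2k}.$$
The ratio is therefore at most $\max\{32,\ 8K^2k/n_0\}$. ∎

**Proof of Theorem 4:** We take $k$ large throughout. Since $\alpha\le\Lambda$ and $(\log k)^3\le m\le k$, the parameters satisfy
$$t_i\le T_i\le\frac{2^i}{96},\qquad\frac a\theta\,T_i^s=t_i^s,\qquad\frac ba\le m^{1/4},\qquad am\ge\frac{(\log k)^{5/4}}{32}. \tag{14}$$
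Also $\Lambda\le se^{2\alpha/s}$, so $\alpha\ge\frac s4\log\log m$ once $k\ge k_s$.

*Step 1: margins.* Each $G_i(y)$ is standard exponential, because $\mu_{iy}$ is a probability vector. The function $y\mapsto\log\mu_{iy}(l)$ is $2\beta_i$-Lipschitz, and hence so is $\log G_i$. Since $ae^{2\beta_it_i}=\theta=be^{-2\beta_iT_i}$, we obtain
$$\begin{aligned}y\text{ inside at scale }i&\ \Longrightarrow\ \xi_i=1\text{ on }B(y,t_i),\\ y\text{ outside at scale }i&\ \Longrightarrow\ \xi_i=0\text{ on }B(y,T_i).\end{aligned} \tag{15}$$

*Step 2: each label is affected by few scales.* Let $I(y)=\{i\in I:B(y,T_i)\cap U_i\ne\emptyset\}$. If $l$ lies in this intersection, then by (14),
$$|B(y,2^{i+2})|\ge|B(l,3\cdot2^i)|\ge2|B(l,2^i/4)|\ge2|B(y,2^{i-3})|.$$
The nonnegative terms $\log_2|B(y,2^{i+2})|-\log_2|B(y,2^{i-3})|$ sum over all integers $i$ to $5\log_2k$. Hence $|I(y)|\le8\log k$.

At scales not in $I(y)$, the label $y$ is always outside. At each scale in $I(y)$, it fails to be outside with probability at most $b$. So $y$ is outside at all scales with probability at least $3/4$.

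*Step 3: separating a pair.* Let $y,j$ have scale $i$, and write $R=2^i$. Name the two labels so that $|B(y,R/3)|\le|B(j,R/3)|$. These balls are disjoint, and both lie in $B(y,7R/3)$. Thus every $l\in B(y,R/12)$ satisfies
$$|B(l,3R)|\ge|B(y,7R/3)|\ge2|B(y,R/3)|\ge2|B(l,R/4)|.$$
In particular $B(y,t_i)\subset U_i$.

Say that a copy *separates* the pair if $y$ is inside and $j$ is outside at scale $i$, and both are outside at every other scale. In such a copy,
$$w(y)=w(j)=1,\qquad z(y)=T_i^{s/2},\qquad z(j)=0. \tag{16}$$
By independence of the $E_{il}$,
$$\Pr\{G_i(y)>a,\ G_i(j)>b\}=\exp\Big(-\sum_l\max\{a\mu_{iy}(l),b\mu_{ij}(l)\}\Big)=e^{-b-\sigma},$$
where $\sigma=\sum_l\{a\mu_{iy}(l)-b\mu_{ij}(l)\}_+$.

Let $V=\{l:\delta(y,l)<R/2\}$. The denominators defining $\mu_{iy}$ and $\mu_{ij}$ are at least 1. So $\mu_{iy}(V^c)$ and $\mu_{ij}(V)$ are both at most $ke^{-\beta_iR/2}=k^{-2}$. By (14),
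$$\sigma\ge a(1-k^{-2})-bk^{-2}\ge a/2.$$
It follows that
$$\Pr\{G_i(y)\le a,\ G_i(j)>b\}=e^{-b}(1-e^{-\sigma})\ge a/8.$$
The other scales are independent of scale $i$. By Step 2, both labels are outside at all of them with probability at least $1/2$. So a copy separates the pair with probability at least $a/16$.

*Step 4: concentration.* Consider the following properties of the $m$ copies.

(i) For all $i$ and $y$, at most $2am$ copies have $G_i(y)\le a$, and at most $2\theta m$ copies have $G_i(y)\le\theta$.

(ii) Every pair is separated by at least $am/32$ copies.

Since $|I|\le k^2/2$, these comprise at most $2k^3$ binomial events. By Chernoff's bounds, each fails with probability at most $e^{-am/128}$. By (14), all hold with probability at least $1-1/k$ for large $k$. Assume that they do.

*Step 5: proof of (4).* Fix any $y\ne j$, and put $d=\delta(y,j)$. Let $n_i$ count the copies in which $w(y)=1$ and $\xi_i(y)\ne\xi_i(j)$. The triangle inequality applied to (10) gives
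$$\{\kappa L_y(z_j)\}^{1/2}\le\sum_{i\in I}T_i^{s/2}\Big(\frac{n_i}{\theta m}\Big)^{1/2}.$$
There are three cases.

- If $d\le t_i$, then $n_i=0$ by (15).
- If $t_i<d\le T_i$, then (15) shows that only copies with $y$ inside at scale $i$ are counted. So $n_i\le2am$, and by (14) the term is at most $\sqrt2\,t_i^{s/2}$.
- If $T_i<d$, we use the fact that a counted copy has $G_i(y)\le\theta$ or $G_i(j)\le\theta$. So $n_i\le4\theta m$, and the term is at most $2T_i^{s/2}$.

Both $t_i$ and $T_i$ are proportional to $2^i$. Therefore
$$\{\kappa L_y(z_j)\}^{1/2}\le2\sum_{i:\,t_i<d}t_i^{s/2}+2\sum_{i:\,T_i<d}T_i^{s/2}\le\frac{4d^{s/2}}{1-2^{-s/2}}=(\kappa d^s)^{1/2}.$$
This is (4).

*Step 6: proof of (5).* Let $y,j$ have scale $i$. By (16), each separating copy contributes at least $T_i^s/(2\kappa\theta m)$ to $L_y(u)+L_j(u)$, whatever $u$ is. By (ii) and (14),
$$L_y(u)+L_j(u)\ge\frac{aT_i^s}{64\kappa\theta}=\frac{t_i^s}{64\kappa}\ge\frac{\delta(y,j)^s}{64\kappa}\Big(\frac{\alpha}{24\log k}\Big)^s.$$
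Thus (5) holds for any $D\ge128\kappa(24\log k/\alpha)^s$. The bound $\alpha\ge\frac s4\log\log m$ and Proposition 1(c) complete the proof. ∎

The lower bound needs control of outlying codes. The next lemma is a regularized form of the leverage-reducing reweighting of Cohen et al. (2015). We include a proof.

**Lemma 9.** *Let $\zeta_1,\dots,\zeta_k$ be vectors in a Euclidean space whose span has dimension at most $q$, and let $M,\eta>0$. There are $\gamma_1,\dots,\gamma_k\in(0,1]$ such that, with*
$$\Sigma=\frac1k\sum_l\gamma_l\zeta_l\zeta_l^\top,\qquad Q=\Sigma+\eta\,\mathrm{Id},$$
*we have $\gamma_l\zeta_l^\top Q^{-1}\zeta_l\le M$ for all $l$, and $\gamma_l<1$ for at most $qk/M$ indices $l$.*

**Proof:** Maximize $\Phi(\gamma)=(M/k)\sum_l\log\gamma_l-\log\det Q$ over $(0,1]^k$. The second term is bounded, so a maximizer exists. At the maximizer,
$$k\gamma_l\,\frac{\partial\Phi}{\partial\gamma_l}=M-\gamma_l\zeta_l^\top Q^{-1}\zeta_l$$
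is nonnegative, and it is zero if $\gamma_l<1$. The count follows from $\sum_l\gamma_l\zeta_l^\top Q^{-1}\zeta_l=k\operatorname{tr}(Q^{-1}\Sigma)\le kq$. ∎

**Proof of Theorem 5:** Use the expander metric, and let $L$ have $m$ functions and satisfy (3) and (4). We will find two distant labels and one point $u$ at which both have small loss.

For $\omega=(v,\omega_0)\in\mathbb R^m\times\mathbb R$, define
$$\|\omega\|_y^2=(v-\omega_0z_y)^\top W_y(v-\omega_0z_y)=\omega^\top A_y\omega,$$
where $A_y$ is positive semidefinite. If $\omega_0\ne0$, then $L_y(v/\omega_0)=\|\omega\|_y^2/\omega_0^2$.

Apply Lemma 9 to $\zeta_l=(z_l,1)$, with $q=\min\{m+1,k\}$, $M=400q$, and $\eta>0$ so small that $\eta\operatorname{tr}A_y\le1$ for all $y$. Put $g(l)=\sqrt{\gamma_l}\,\zeta_l$. By (4),
$$\|g(l)\|_y^2\le\delta(y,l)^s. \tag{17}$$
We use random walks of two lengths,
$$T=\lceil\log(20M)\rceil,\qquad t=\big\lceil\tfrac12\log(300\,T^s)\big\rceil.$$
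Below, $y$ and $j$ are independent uniform labels.

*Step 1: the long walk controls the global second moment.* Let
$$\Sigma_y=\sum_l(P^T)_{yl}\,g(l)g(l)^\top,$$
where $P^T$ is the $T$-th power of $P$. By (17), $\operatorname{tr}(A_y\Sigma_y)\le T^s$. The matrices $Q^{-1/2}g(l)g(l)^\top Q^{-1/2}$ have Frobenius norm at most $M$. Applying (12) to them gives
$$E\|Q^{-1/2}(\Sigma_y-\Sigma)Q^{-1/2}\|_F^2\le e^{-2T}M^2\le1/400.$$
Call $y$ *good* if this Frobenius norm is at most $1/2$. By Markov's inequality, $y$ is good with probability at least $0.99$. For good $y$, we have $\Sigma_y\succeq\Sigma-Q/2$, that is, $\Sigma\preceq2\Sigma_y+\eta\,\mathrm{Id}$. Hence
$$\frac1k\sum_l\|g(l)\|_y^2=\operatorname{tr}(A_y\Sigma)\le3T^s. \tag{18}$$

*Step 2: the short walk gives a common point.* Put $h=P^tg$ and
$$\omega=h(y)+h(j)-\bar g.$$
By (17) and convexity, $\|h(y)\|_y^2\le t^s$. For each fixed good $y$, apply (12) in the seminorm $\|\cdot\|_y$, averaging over $j$. With (18), this gives
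$$E_j\|h(j)-\bar g\|_y^2\le3e^{-2t}T^s\le0.01.$$
So, with probability at least $0.98$, the label $y$ is good and $\|h(j)-\bar g\|_y\le1$. In that event $\|\omega\|_y\le t^{s/2}+1\le2t^{s/2}$. Since $\omega$ is symmetric in $y$ and $j$,
$$\Pr\big\{\|\omega\|_y^2\le4t^s\ \text{ and }\ \|\omega\|_j^2\le4t^s\big\}\ge0.96. \tag{19}$$

*Step 3: normalization.* Let $\epsilon(l)=1-\sqrt{\gamma_l}\ge0$. Its mean $\bar\epsilon$ is at most $q/M=1/400$. The last coordinate of $\omega$ is
$$\omega_0=1-(P^t\epsilon)(y)-(P^t\epsilon)(j)+\bar\epsilon.$$
The two subtracted terms are nonnegative, and each has mean $\bar\epsilon$. Markov's inequality gives
$$\Pr\{\omega_0<1/2\}\le0.01. \tag{20}$$

*Step 4: conclusion.* By (11), (19) and (20), some pair has $\delta(y,j)>r$, satisfies both bounds in (19), and has $\omega_0\ge1/2$. Write $\omega=(v,\omega_0)$ and $u=v/\omega_0$. Then $L_y(u)$ and $L_j(u)$ are at most $16t^s$, so $H_L(p^{yj})\le16t^s$. By (3) and (6),
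$$\rho\ge\frac1{32}\Big(\frac r{2t}\Big)^s.$$
Here $r$ is a constant multiple of $\log k$. Also $t\le4+\frac s2\log\{1+\log(8000q)\}$, which is $O(\log\log\min\{m,k\})$ for $m\ge3$. ∎
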